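# Strong Converse Exponent for Remote Lossy Source Coding from Secret-Shared Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong converse exponent of remote lossy source coding is known when one helper holds the entire noisy observation. We ask what becomes of it when the observation is split into $K$ additive (XOR) shares, held by non-interacting helpers who each send $R$ bits per letter. For uniform sources with additive noise and a difference distortion measure, we give a single-letter formula for every $K$. For every finite-alphabet memoryless source, we show that the exponent is within $3RK^{-1/100}$ of that of a single helper restricted to linear maps, and that a gap of $R/(4K)$ can occur. We determine this limiting exponent under Hamming distortion for a Bernoulli($q$) source seen through a binary symmetric channel with crossover probability $\delta<q\le 1/2$.

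## I. Introduction

In remote lossy source coding, which goes back to Dobrushin and Tsybakov [1], a helper describes a noisy observation $Y^n$ at rate $R$, and a receiver must reproduce the source $X^n$ within distortion $\Delta$. Wu and Joudeh [2] found the exponent at which the probability of success vanishes when $R$ is too small. Their theorem contains the deception exponent of Kang *et al.* [3], and it can be read as a security statement. If $X^n$ is an enrolled biometric template and $Y^n$ is a scan stored on a server, it gives the best chance of forging the template from $nR$ leaked bits.

A standard way to protect a stored scan is to split it into $K$ random shares that add up to $Y^n$ and to keep them on different servers. We ask what happens to the exponent when every server leaks $nR$ bits. The total leakage is $K$ times larger, but no helper sees the scan. One attack always survives: the helpers apply the same linear map and the receiver adds their messages, as in Körner and Marton [4].

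We give three answers. For uniform sources with additive noise and a difference distortion measure, we find the exponent for every $K$. For arbitrary memoryless sources, we prove that the linear attack becomes optimal in the exponent as $K\to\infty$, and that the worst-case speed of convergence is polynomial in $K$. For noisy binary sources, we compute the limit.

Exact exponents with one encoder and side information at the receiver were obtained by Watanabe [5]. Achievable rates for the lossy reconstruction of a sum were given by Krithivasan and Pradhan [6], and local leakage from additive shares was studied by Benhamouda *et al.* [7]. The work closest to our general theorem is that of Hosseini, Lovett and Yaroslavtsev [8], who turn protocols for a function of a sum of $m$-bit strings into linear sketches. They need at least $10m$ players and lose a constant factor in message length. We keep $K$ fixed as the blocklength grows, keep the rate unchanged, and control exponentially small success probabilities. Our main tool is the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [9]. Y. Wu [10] recently settled Massey's question on the average distortion of linear encoders for a noiseless Bernoulli source. Our binary result strengthens his converse to an exact exponent and allows a noisy observation.

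Alphabets are finite and logarithms are to base 2. We write $|a|^+=\max\{a,0\}$, $h$ for the binary entropy function, and $\doteq$ for equality up to a factor $2^{o(n)}$. The Hamming weight of a binary vector $\mathbf y$ is $|\mathbf y|$. A *flat* is a nonempty affine subspace over $\mathbb F_2$, and $\langle\phi\rangle_F$ is the average of $\phi$ over a flat $F$. We use the standard estimates of the method of types [11].

## II. Problem Setup and Main Results

Let $(X^n,Y^n)$ be i.i.d. with law $P_{XY}$. Observations are labeled by bit strings, so that $\mathcal Y=\mathbb F_2^b$. The shares $\mathbf S_1,\dots,\mathbf S_{K-1}$ are uniform on $\mathcal Y^n$, independent of each other and of $(X^n,Y^n)$, and
$$\mathbf S_K=Y^n+\mathbf S_1+\dots+\mathbf S_{K-1}.$$
Helper $k$ sends $M_k=f_k(\mathbf S_k)\in\{0,1\}^{\lfloor nR\rfloor}$, and the receiver outputs $\hat X^n=g(M_1,\dots,M_K)$. For a distortion measure $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ with per-letter average $\bar d$, put
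$$p_K(n,R,\Delta)=\max_{f_1,\dots,f_K,g}\ \mathbb P\{\bar d(X^n,\hat X^n)\le\Delta\}.$$
Let $p_{\rm lin}(n,R,\Delta)$ be the same maximum for one helper who sees $Y^n$ and must use an $\mathbb F_2$-linear map. The receiver is unrestricted in both cases. Randomization does not help, since the randomness can be fixed at its best value.

We assume $\Delta\ge\min\{d(x,\hat x):P_X(x)>0\}$, so that these probabilities are positive. Concatenating codes shows that they are supermultiplicative in $n$. By Fekete's lemma, for $*\in\{K,{\rm lin}\}$,
$$E_*(R,\Delta)=\lim_{n\to\infty}-\tfrac1n\log p_*(n,R,\Delta)\ \text{ exists, and }\ p_*(n,R,\Delta)\le2^{-nE_*(R,\Delta)}.\tag{1}$$
The exponent of [2] is $E_1$. Fixing one share at its best value turns a scheme for $K+1$ helpers into one for $K$ helpers. Together with the linear attack, this gives
$$E_1\le E_2\le\dots\le E_{\rm lin}.\tag{2}$$

### A. Main Results

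Call the problem *additive* if $\mathcal X=\hat{\mathcal X}=\mathbb F_2^b$, $X$ is uniform, $Y=X+N_0$ with $N_0\sim P_0$ independent of $X$, and $d(x,\hat x)=d(x+\hat x)$.

**Theorem 1.** *For an additive problem and every $K\ge1$,*
$$E_K(R,\Delta)=\min_Q\ D\Big(Q_{N_0\cdots N_K|T}\,\Big\|\,P_0\times\prod_{k=1}^KQ_{N_k|T}\,\Big|\,Q_T\Big)+\sum_{k=1}^K\big|b-H_Q(N_k|T)-R\big|^+.\tag{3}$$
*The minimum is over laws of $(T,N_0,\dots,N_K)$ such that $N_k\in\mathbb F_2^b$, $T$ takes at most $K+2$ values, and $\mathbb E_Q\,d(N_0+\dots+N_K)\le\Delta$.*

*Proof.* See Sections III-A and IV-A. ∎

Here $N_k$ is the quantization error of helper $k$. The divergence is the price of the lucky event that these errors cancel each other and the noise. Our next result needs no symmetry.

**Theorem 2.** *For every $P_{XY}$, every $d$, and all $n\ge1$ and $K\ge2$,*
$$p_K(n,R,\Delta)\le2^{K-1}\,2^{-n\left(E_{\rm lin}(R,\Delta)-3RK^{-1/100}\right)}.\tag{4}$$
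*Hence $0\le E_{\rm lin}(R,\Delta)-E_K(R,\Delta)\le3RK^{-1/100}$.*

*Proof.* See (2) and Sections IV-B and IV-C. ∎

The constants are not optimized, and the bound is informative only for very large $K$. However, no bound of this form can decay faster than $1/K$.

**Proposition 1.** *For every $K\ge2$, there are an additive problem and a rate $R>0$ with $E_K(R,0)=0$ and $E_{\rm lin}(R,0)\ge R/(4K)$.*

To locate the regime in which the limit is positive, let $D_{\rm lin}(R)$ be the infimum of $\mathbb E\,\bar d(X^n,\hat X^n)$ over all blocklengths and all codes with a linear helper of rate $R$.

**Proposition 2.** *The function $E_{\rm lin}(\cdot,\Delta)$ is convex, nonincreasing and 1-Lipschitz. For $R>0$, the exponent $E_{\rm lin}(R,\Delta)$ is positive if $\Delta<D_{\rm lin}(R)$ and zero if $\Delta>D_{\rm lin}(R)$.*

*Proof of both propositions.* See Section V. ∎

For binary sources the limit has a single-letter form.

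**Theorem 3.** *Let $X\sim{\rm Bern}(q)$, let $P_{Y|X}$ be a binary symmetric channel with crossover probability $\delta$, where $0\le\delta<q\le1/2$, and let $d$ be the Hamming distortion. Then*
$$\lim_{K\to\infty}E_K(R,\Delta)=E_{\rm lin}(R,\Delta)=\min\ \lambda D(Q_{XY}\|P_{XY})+(1-\lambda)D(Q'_X\|P_X)+|\lambda H(Q_Y)-R|^+.\tag{5}$$
*The minimum is over $\lambda\in[0,1]$, $Q_{XY}$ and $Q'_X$ with $\lambda\,Q\{X\ne Y\}+(1-\lambda)Q'_X(1)\le\Delta$.*

*Proof.* The first equality is Theorem 2. For the second, see Sections III-B and IV-D. ∎

**Corollary 1.** *In Theorem 3, let $\delta\le\Delta\le q$. Then $E_K(R,\Delta)>0$ for some $K$ if and only if*
$$R<H(Y)\,\frac{q-\Delta}{q-\delta}.$$

*Proof.* The minimum in (5) vanishes exactly when some $\lambda\in[0,1]$ satisfies $\lambda H(Y)\le R$ and $\lambda\delta+(1-\lambda)q\le\Delta$. ∎

For example, take $q=1/2$, $\delta=0.05$ and $\Delta=0.32$. Without sharing, forgery is exponentially unlikely at leakage rates below $1-h(0.3)\approx0.119$. With enough shares, it is exponentially unlikely at any given rate below $0.4$ per server.

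## III. Achievability

A pmf can be approximated by types without increasing its expected distortion: round all counts down, and give the remaining positions to a point of its support with the least distortion. We therefore treat the minimizers in (3) and (5) as types. Put $r=\lfloor nR\rfloor$.

### A. Additive Problems

Fix a sequence $\mathbf t$ of type $Q_T$, and let $\mathcal T_k$ be the conditional type class of $Q_{N_k|T}$ given $\mathbf t$. Each helper has $2^r$ codewords, all drawn independently and uniformly from $\mathcal Y^n$. Helper $k$ sends the index of its first codeword $\mathbf c_k$ with $\mathbf N_k=\mathbf S_k+\mathbf c_k\in\mathcal T_k$, or an arbitrary index if there is none. The receiver outputs the sum of the indicated codewords.

The sums of shares and codewords are i.i.d. uniform and independent of the noise vector $\mathbf N_0$. The helpers therefore find codewords independently, helper $k$ doing so with probability at least
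$$\tfrac12\min\{1,2^{r-nb}|\mathcal T_k|\}\doteq2^{-n|b-H_Q(N_k|T)-R|^+}.$$
Given that they all do, $\mathbf N_0,\dots,\mathbf N_K$ are independent, and $\mathbf N_k$ is uniform on $\mathcal T_k$ for $k\ge1$. The probability that $(\mathbf t,\mathbf N_0,\dots,\mathbf N_K)$ has type $Q$ then has the divergence in (3) as its exponent. On that event the reconstruction is correct, because $X^n+\hat X^n=\mathbf N_0+\dots+\mathbf N_K$. This proves "$\le$" in (3).

### B. Binary Sources

Let $\mathcal T$ be the type class of $Q_Y$ on the first $\lambda n$ positions. Under a uniformly random linear map to $r$ bits, the expected number of ordered pairs in $\mathcal T^2$ with equal images is at most $|\mathcal T|+2^{-r}|\mathcal T|^2$. By Cauchy–Schwarz, some linear map takes at least $\frac12\min\{|\mathcal T|,2^r\}$ values on $\mathcal T$, and the helper uses this map. The receiver outputs a fixed preimage in $\mathcal T$, when there is one, followed by zeros.

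A fraction $\doteq2^{-n|\lambda H(Q_Y)-R|^+}$ of $\mathcal T$ is thus reproduced exactly. The reconstruction is correct if three things happen: the first $\lambda n$ observations lie in this fraction, the source and observation have joint type $Q_{XY}$ on those positions, and the remaining source letters have type $Q'_X$. The exponent of this event is the objective in (5), which proves "$\le$".

## IV. Converse

### A. Additive Problems

We change the measure as in [12]. The shares are i.i.d. uniform and independent of $\mathbf N_0$. Consider a code with success probability $p>0$, condition on success, and write $M=(M_1,\dots,M_K)$. Under the conditional law,
$$-\log p=-\mathbb E\log P_0^n(\mathbf N_0)+Knb-H(M)-H(\mathbf N_0,\mathbf S_1,\dots,\mathbf S_K|M).$$
We have $H(M)\le\sum_kH(M_k)$. Since $H(M_k)\le nR$ and $H(M_k)+H(\mathbf S_k|M_k)=H(\mathbf S_k)\le nb$, we also have
$$nb-H(M_k)\ge\max\{H(\mathbf S_k|M),\,n(b-R)\}.$$

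Put $\mathbf N_1=\mathbf S_1+\hat X^n$, and $\mathbf N_k=\mathbf S_k$ for $k\ge2$. Given $M$, this only shifts $\mathbf S_1$. Let $J$ be an independent uniform position and let $N_k$ be the $J$th letter of $\mathbf N_k$. Let $T$ consist of $J$, $M$ and all letters of $\mathbf N_0,\dots,\mathbf N_K$ before position $J$. The chain rule gives
$$H(\mathbf N_0,\dots,\mathbf N_K|M)=nH(N_0,\dots,N_K|T),\qquad H(\mathbf N_k|M)\ge nH(N_k|T).$$
Therefore
$$-\tfrac1n\log p\ge-\mathbb E\log P_0(N_0)-H(N_0,\dots,N_K|T)+\sum_{k=1}^K\max\{H(N_k|T),b-R\},$$
and the right side equals the objective in (3). The distortion constraint holds because $\mathbf N_0+\dots+\mathbf N_K=X^n+\hat X^n$. The support lemma [11, Lemma 15.4] preserves the divergence, the $K$ entropies and the distortion with $K+2$ values of $T$. This completes the proof of Theorem 1.

### B. Sums of Dense Random Variables

For a general source the shares are dependent, and the preceding argument no longer applies. Given the first $K-1$ messages, however, the last share is $Y^n$ plus a sum of independent variables, each uniform on a cell that is typically large. We show that such a sum hides $Y^n$ nearly as well as a uniform point of a flat does, even on rare events.

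**Lemma 1.** *Let $G=\mathbb F_2^m$, $0\le r\le m$, $K\ge2$ and $\epsilon=3K^{-1/100}$. Let $N_1,\dots,N_{K-1}$ be independent $G$-valued variables whose point probabilities are at most $2^{r-m}$. Suppose that $\phi:G\to[0,\infty)$, $C>0$ and $\rho\in[0,1]$ satisfy*
$$\langle\phi\rangle_F\le C\,2^{\rho({\rm codim}\,F-r)}\quad\text{for every flat }F.\tag{6}$$
*Then $\mathbb E\,\phi(N_1+\dots+N_{K-1})\le2^{\epsilon r}C$.*

We use two known results. The Ruzsa distance is $\mathsf d[A;B]=H(A'+B')-\frac12H(A)-\frac12H(B)$, where $A'$ and $B'$ are independent copies of $A$ and $B$.

- *Entropic Balog–Szemerédi–Gowers lemma* [9, Lemma A.2]. If $Z=A+B$, then
$$\sum_z\mathbb P\{Z=z\}\,\mathsf d[(A|Z=z);(B|Z=z)]\le3I(A;B)+2H(Z)-H(A)-H(B).$$
- *Polynomial Freiman–Ruzsa theorem* [9, Theorem 1.8]. For any $G$-valued $A$ and $B$, some subspace $V$ satisfies
$$\mathsf d[A;{\rm unif}(V)]+\mathsf d[B;{\rm unif}(V)]\le11\,\mathsf d[A;B].$$

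If the law of $B$ is a translate of that of $A$, the second inequality reads
$$H(A\bmod V)+\big[\dim V-H(A\,|\,A\bmod V)\big]\le11\,\mathsf d[A;B],\tag{7}$$
and both terms on the left are nonnegative.

The proof alternates between summing and conditioning, as in [9]. Iterating near-symmetries of a distribution is borrowed from the asymmetric Balog–Szemerédi–Gowers theorem [13, Sec. 2.6].

*Proof of Lemma 1.* Let $L=K-1$ and $\Sigma_j=N_1+\dots+N_j$, with $\Sigma_0=0$. Put
$$\phi_j(z)=\mathbb E\,\phi(z+N_{j+1}+\dots+N_L).$$
Each $\phi_j$ satisfies (6). For $j<L$ we also have $\phi_j\le2^r\langle\phi\rangle_G\le2^rC$. We must bound $\phi_0(0)$, so we may assume that $r>0$, $\epsilon<1$ and $\phi_0(0)>C$.

*Step 1: a nearly invariant partial sum.* Let $P$ be the law of $(N_1,\dots,N_L)$, and work under the tilted law $Q=P\cdot\phi(\Sigma_L)/\phi_0(0)$. Then
$$Q(N_j=z\,|\,\Sigma_{j-1}=s)=P(N_j=z)\,\phi_j(s+z)/\phi_{j-1}(s).$$
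With $u_j=\mathbb E_Q\log\phi_j(\Sigma_j)$, it follows that
$$\tau_j:=u_j-u_{j-1}=D(Q_{N_j|\Sigma_{j-1}}\|P_{N_j}|Q_{\Sigma_{j-1}})\ge0.$$
Consequently,
$$\sum_{j<L}\tau_j\le r,\qquad I(N_j;\Sigma_{j-1})\le\tau_j,\qquad H(N_j|\Sigma_{j-1})\ge m-r-\tau_j.$$
Put $\xi_j=H(\Sigma_j)-H(\Sigma_{j-1})+2\tau_j$. Then
$$0\le I(N_j;\Sigma_j)=H(\Sigma_j)-H(\Sigma_{j-1})+I(N_j;\Sigma_{j-1})\le\xi_j-\tau_j.$$
Since $H(\Sigma_{L-1})-H(\Sigma_1)\le r+\tau_1$, we have $\sum_{j=2}^{L-1}\xi_j\le3r$. Fix an index $j$ with $\xi_j\le\xi:=3r/(K-3)$.

Let $N_j'$ be a conditionally independent copy of $N_j$ given $\Sigma_{j-1}$. Put $U=\Sigma_j$ and $U'=\Sigma_{j-1}+N_j'$. This pair is exchangeable, and
$$\begin{aligned}H(U'|U)&\ge H(N_j|\Sigma_{j-1})\ge m-r-\xi,\\ I(U+U';U)&\le I(N_j;\Sigma_j)+I(N_j';\Sigma_j,N_j)=I(N_j;\Sigma_j)+I(N_j;\Sigma_{j-1})\le\xi.\end{aligned}\tag{8}$$

*Step 2: states.* A *state* is a finitely valued triple $(U,U',W)$, together with flats $F_w$, such that:

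- $U$ has the law of $\Sigma_j$ under $Q$;
- $(U,U')$ is exchangeable given $W$;
- $A:=U+U'$ lies in $F_W$.

Its parameters are
$$\kappa=H(U'|U,W),\qquad t=I(A;U|W),\qquad\sigma=\mathbb E\dim F_W-\kappa\ge0.$$
Note that $H(A|W)=\kappa+t$. Step 1 gives a state with $W$ constant and $F_W=G$.

Given $(U',W)$, the variable $U$ lies in the flat $U'+F_W$, and $H(U|U',W)=\kappa$. Gibbs' inequality on this flat and (6) give
$$u_j+\kappa\le\mathbb E\big[\dim F_W+\log C+\rho(m-r-\dim F_W)\big].$$
Put $\alpha=\kappa-(m-r)+\epsilon r$, and note that $\alpha\le2r$. Since $\log\phi_0(0)=u_0\le u_j$, we obtain
$$\log\phi_0(0)\le\log C+(1-\rho)\sigma+\rho(\epsilon r-\alpha).$$
It therefore suffices to find a state with $\alpha>0$ and $\sigma\le\epsilon r$.

*Step 3: two moves.* Given a state, let $U''$ be a conditionally independent copy of $U$ given $(U',W)$. Put
$$B=U'+U'',\qquad Z=A+B=U+U'',\qquad\iota=I(A;B|W),\qquad\eta=H(U''|U,W)-\kappa.$$
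Conditioning further on $U'$ shows that $\eta\ge0$. By exchangeability and the Markov property, $H(B|W)=\kappa+t$ and $I(B;U,A|W)=I(B;U'|W)=t$. Hence $\iota\le t$, and
$$I(Z;U|W)\le I(A,B;U|W)=2t-\iota,\qquad H(Z|W)\le\kappa+\eta+2t-\iota.\tag{9}$$

The first move, *doubling*, passes to $(U,U'',W)$ with the flats $F_w+F_w$. This is a state, and its parameters satisfy
$$\alpha^*=\alpha+\eta,\qquad\sigma^*=\sigma-\eta,\qquad t^*\le2t.\tag{10}$$

The second move is *refinement*. Apply the Balog–Szemerédi–Gowers lemma for each value of $W$. By (9), the average Ruzsa distance between $A$ and $B$ given $(W,Z)$ is at most
$$3\iota+2H(Z|W)-2(\kappa+t)\le2\eta+3t.$$
These conditional laws are translates of each other. So (7) gives subspaces $V=V_{W,Z}$ for which
$$a:=H(A\bmod V|W,Z),\qquad a':=\mathbb E\dim V-H(A|W,Z,A\bmod V)$$
are nonnegative and satisfy $a+a'\le22\eta+33t$. Also, by (9),
$$H(A|W,Z)=2(\kappa+t)-\iota-H(Z|W)\ge\kappa-\eta.$$

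Draw $Z^*$ from the conditional law of $Z$ given $(A,W)$, conditionally independently of $(U,U')$. Put
$$W^*=(W,\,Z^*,\,A\bmod V_{W,Z^*}),\qquad F_{W^*}=A+V_{W,Z^*}.$$
Since $A$ is symmetric in $U$ and $U'$, the triple $(U,U',W^*)$ is a state. It satisfies $t^*\le I(A,Z^*;U|W)=t$. As $(A,W,Z^*)$ has the law of $(A,W,Z)$, we get $\kappa^*=H(A|W,Z)-a-t^*$ and $\sigma^*=a'+t^*$. Thus
$$\alpha^*\ge\alpha-(23\eta+34t),\qquad\sigma^*\le23\eta+34t,\qquad t^*\le t.\tag{11}$$

*Step 4: iteration.* From $K=(3/\epsilon)^{100}>2^{158}\epsilon^{-100}$ we get $\xi\le2^{-155}\epsilon^{100}r$. By (8), the initial state has $\alpha\ge\epsilon r/2$, $\sigma\le2r$ and $t\le\xi$. We maintain the following inequalities after $i$ moves:
$$\alpha>0,\qquad\frac\sigma\alpha\le\Big(\frac{64}{65}\Big)^i\frac4\epsilon,\qquad\frac t{\min\{\alpha,\epsilon r\}}\le2^i\,\frac{2\xi}{\epsilon r}.\tag{12}$$

Suppose that (12) holds and that $\sigma>\epsilon r$. Then $\sigma/\alpha>\epsilon/2$. Since $(65/64)^{45}>2$, this forces
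$$2^i<(8/\epsilon^2)^{45}.\tag{13}$$
With $\mu=\min\{\alpha,\sigma\}$, the last inequality in (12) now gives $t\le\mu/256$. There are two cases.

1. If $\eta\ge\mu/64$, we double. By (10), either $\alpha^*\ge\frac{65}{64}\alpha$ or $\sigma^*\le\frac{63}{64}\sigma$. In addition, $\alpha^*\ge\alpha$, $\sigma^*\le\sigma$ and $t^*\le2t$.
2. If $\eta<\mu/64$, we refine. Here $23\eta+34t\le\frac{63}{128}\mu$, so (11) gives $\alpha^*\ge\frac{65}{128}\alpha$, $\sigma^*\le\frac{63}{128}\sigma$ and $t^*\le t$.

In both cases (12) holds with $i+1$. By (13) the process stops, and it stops at a state with $\alpha>0$ and $\sigma\le\epsilon r$. ∎

### C. General Sources

We now prove (4). If $R\ge b$, a linear helper can forward $Y^n$, and (4) follows from (1). Otherwise put $m=nb$ and $r=\lfloor nR\rfloor$. By the first part of Proposition 2, whose proof does not use Theorem 2, there is a $\rho\in[0,1]$ with
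$$E_{\rm lin}(R',\Delta)\ge E_{\rm lin}(R,\Delta)-\rho(R'-R)\quad\text{for all }R'\ge0.\tag{14}$$

Fix a code and values $m_1,\dots,m_{K-1}$ of the first $K-1$ messages. As in [8], the output is then a function $\psi(\mathbf S_K)$ of the last share. Define
$$\phi(\mathbf z)=\mathbb P\{\bar d(X^n,\psi(Y^n+\mathbf z))\le\Delta\}.$$

Let $F$ be a coset of a subspace $V$ of codimension $r'$. A receiver that knows the $r'$ linear bits $Y^n\bmod V$ can draw a uniform point of $Y^n+F$ and apply $\psi$ to it. By (1) and (14),
$$\langle\phi\rangle_F\le p_{\rm lin}(n,r'/n,\Delta)\le2^{-nE_{\rm lin}(R,\Delta)}\,2^{\rho(r'-r)}.$$
So (6) holds with $C=2^{-nE_{\rm lin}(R,\Delta)}$.

The probability of these messages together with success is $2^{-m(K-1)}\sum\phi(\mathbf s_1+\dots+\mathbf s_{K-1})$, where $\mathbf s_k$ ranges over the cell $f_k^{-1}(m_k)$. Enlarge each cell with fewer than $2^{m-r}$ elements to that size, which can only increase the sum. Lemma 1, applied to uniform variables on the resulting sets, bounds this probability by
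$$2^{\epsilon r}C\prod_{k<K}\big(2^{-m}|f_k^{-1}(m_k)|+2^{-r}\big).$$
Each factor in the product sums to 2 over $m_k$. This proves (4).

### D. Binary Sources

For $u>0$ let $\varphi(u)=(1+u)\,h\big(\frac1{1+u}\big)$. Then $\varphi'(u)=\log(1+1/u)$ and $\varphi(u)\ge\log u$. The next lemma is due to Y. Wu [10, Lemma 1] when all coordinates have the same weights. We need unequal weights, and we give a different proof.

**Lemma 2.** *Let $\mu(\mathbf y)=\prod_i\mu_i(y_i)$ be positive weights on $\mathbb F_2^n$ with $1/\Lambda\le\mu_i(1)/\mu_i(0)\le\Lambda$. Let $\mathbf Y$ have law proportional to $\mu$ on a flat $F$. Then, for every $\hat{\mathbf x}$,*
$$H(\mathbf Y)\le\varphi(\Lambda)\,\mathbb E|\mathbf Y+\hat{\mathbf x}|.$$

*Proof.* Put $\Gamma(F)=\mu(F)\big[H(\mathbf Y)-\varphi(\Lambda)\mathbb E|\mathbf Y+\hat{\mathbf x}|\big]$. We show that $\Gamma(F)\le0$ by induction on $n$, the case $n=0$ being trivial. A coordinate that is constant on $F$ can be deleted, so assume that there is none.

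Every coordinate is then unbiased under the uniform law on $F$. Moreover,
$$\mathbb E\log\frac{\mu(\mathbf Y)}{\mu(F)}=-H(\mathbf Y)\ge-\log|F|\ge\Big\langle\log\frac\mu{\mu(F)}\Big\rangle_F.$$
Hence some coordinate takes a symbol of largest weight with probability at least $1/2$. After relabeling and rescaling, $\mu_n=(1,u)$ with $1\le u\le\Lambda$, and $\mathbb P\{Y_n=1\}\ge1/2$. In particular, $\mathbb P\{Y_n\ne\hat x_n\}\ge\mathbb P\{Y_n=0\}$.

The slices $F_0,F_1\subseteq\mathbb F_2^{n-1}$ of $F$ along the last coordinate are flats, and they are equal or disjoint. If they are equal, then $Y_n$ is independent of the other coordinates and $H(Y_n)=\varphi(u)\mathbb P\{Y_n=0\}$, so induction applies.

If they are disjoint, then $F'=F_0\cup F_1$ is a flat. Scale the weights so that $\mu(F_0)=1$, and write $\mu(F_1)=z$. The grouping rule for entropy gives
$$\begin{aligned}\Gamma(F')&=\Gamma(F_0)+\Gamma(F_1)+\varphi(z),\\ \Gamma(F)&\le\Gamma(F_0)+u\Gamma(F_1)+\varphi(uz)-\varphi(\Lambda).\end{aligned}$$
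Therefore
$$\Gamma(F)\le\Gamma(F')+(u-1)\Gamma(F_1)+\varphi(uz)-\varphi(z)-\varphi(\Lambda).$$
The first two terms are nonpositive by induction. The formula for $\varphi'$ gives $\varphi(uz)-\varphi(z)\le\log u\le\varphi(\Lambda)$, which completes the proof. ∎

We integrate this inequality along a family of norms, following Gross [14].

**Lemma 3.** *Let $v,\gamma\in(0,1]$, and define $\beta_0\ge1$ by $(1+v^{\beta_0})^{1/\beta_0}=1+v\gamma$. For every flat $F\subseteq\mathbb F_2^n$, every $\hat{\mathbf x}$ and every $\beta\in[1,\beta_0]$,*
$$\sum_{\mathbf y\in F}v^{|\mathbf y|}\gamma^{|\mathbf y+\hat{\mathbf x}|}\le\Big(\sum_{\mathbf y\in F}v^{\beta|\mathbf y|}\Big)^{1/\beta}.$$

*Proof.* The right side is nonincreasing in $\beta$, so it suffices to prove the case $\beta=\beta_0$. For $\beta\in[1,\beta_0]$, define $\gamma_\beta$ by $1+(v\gamma_\beta)^\beta=(1+v\gamma)^\beta$. Then $\gamma_1=\gamma$ and $\gamma_{\beta_0}=1$. Put
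$$\Phi(\beta)=\frac1\beta\log\sum_{\mathbf y\in F}\big(v^{|\mathbf y|}\gamma_\beta^{|\mathbf y+\hat{\mathbf x}|}\big)^\beta.$$
If $\mathbf Y$ has law proportional to the summands, differentiation gives
$$\Phi'(\beta)=-H(\mathbf Y)/\beta^2+(\log\gamma_\beta)'\,\mathbb E|\mathbf Y+\hat{\mathbf x}|.$$

In the special case $n=1$, $F=\mathbb F_2$, $\hat x=0$, the function $\Phi$ is constant. This shows that
$$(\log\gamma_\beta)'=\varphi(\Lambda_\beta)/\beta^2>0,\qquad\text{where }\Lambda_\beta=(v\gamma_\beta)^{-\beta}.$$
In particular, $\gamma_\beta\le1$. In the general case, the weight ratios $(v\gamma_\beta)^\beta$ and $(v/\gamma_\beta)^\beta$ therefore lie in $[1/\Lambda_\beta,\Lambda_\beta]$. Lemma 2 gives $\Phi'\ge0$, and so $\Phi(1)\le\Phi(\beta_0)$. ∎

We now prove "$\ge$" in (5). Fix $s\ge0$ and $\rho\in[0,1]$, and put
$$\theta=2^{-s},\qquad w(y,\hat x)=\sum_xP_{XY}(x,y)\,\theta^{d(x,\hat x)},\qquad w_y=w(y,y).$$
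Let $v=w_1/w_0$ and $\gamma=w(1,0)/w_1$. We have $v\le1$, because $w_0-w_1=(1-2q)(1-\delta-\delta\theta)$.

The ratios $w(0,1)/w_0$ and $\gamma$ are the values of the nondecreasing map $z\mapsto(z+\theta)/(1+z\theta)$ at the two points
$$\frac{q\delta}{(1-q)(1-\delta)}\le\frac{(1-q)\delta}{q(1-\delta)}\le1.$$
It follows that $\gamma\le1$ and $w(y,\hat x)\le w_0v^y\gamma^{d(y,\hat x)}$. Note also that $w_0(1+v\gamma)=1-q+q\theta$.

A linear helper partitions $\mathbb F_2^n$ into at most $2^{nR}$ flats. Apply Lemma 3 to each of them with $\beta=\min\{\beta_0,1/(1-\rho)\}$, and then apply Hölder's inequality across the flats:
$$\begin{aligned}\mathbb E\,\theta^{n\bar d(X^n,\hat X^n)}&\le2^{nR(1-1/\beta)}\,w_0^n(1+v^\beta)^{n/\beta}\\&\le2^{n\rho R}\max\big\{1-q+q\theta,\ \|(w_0,w_1)\|_{1/(1-\rho)}\big\}^n.\end{aligned}\tag{15}$$
By the Gibbs variational formula,
$$\begin{aligned}-\log\|(w_0,w_1)\|_{1/(1-\rho)}&=\min_{Q_{XY}}\ D(Q_{XY}\|P_{XY})+sQ\{X\ne Y\}+\rho H(Q_Y),\\-\log(1-q+q\theta)&=\min_{Q'_X}\ D(Q'_X\|P_X)+sQ'_X(1).\end{aligned}$$
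Call these two objectives $\mathcal L(Q)$ and $\mathcal L'(Q')$. Markov's inequality and (15) give
$$E_{\rm lin}(R,\Delta)\ge\sup_{s\ge0,\ \rho\in[0,1]}\ \min_{\lambda,Q,Q'}\ \lambda\mathcal L(Q)+(1-\lambda)\mathcal L'(Q')-s\Delta-\rho R.$$

The function $\mathcal L$ is convex, since it equals $-H_Q(X|Y)-(1-\rho)H_Q(Y)$ plus a linear term. With $Q\ll P_{XY}$, the expression above is therefore convex and continuous in $(\lambda Q,(1-\lambda)Q')$, which ranges over a simplex. It is also affine in $(s,\rho)$. Sion's minimax theorem lets us exchange the supremum and the minimum. The supremum over $s$ then enforces the distortion constraint, and the supremum over $\rho$ produces $|\lambda H(Q_Y)-R|^+$. This completes the proof of Theorem 3.

## V. Speed of Convergence and Rate Regime

*Proof of Proposition 1.* Let $j=7K^2$ and $\mathcal Y=(\mathbb F_{2^j})^{2K}$, so that $b=2Kj$. For $a\in\mathbb F_{2^j}$ put $c(a)=(a,a^3,\dots,a^{4K-1})$. By the BCH bound, any $4K$ distinct vectors $c(a)$ with $a\ne0$ are linearly independent over $\mathbb F_2$.

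Let $\mathcal B$ be the set of sums $c(a_1)+\dots+c(a_K)$. Take $X=Y$ uniform, $d(x,\hat x)=\mathbf 1\{x+\hat x\notin\mathcal B\}$ and $R=b-j$. For each letter $s$ of its share, with first coordinate $a$, a helper sends $s+c(a)$. This takes $R$ bits, since its first coordinate is zero. The sum of the messages has distortion zero, so $E_K(R,0)=0$.

Now let $F$ be a cell of a linear helper, so that $|F|\ge2^{nj}$. Let $\hat{\mathbf x}$ be its reconstruction, and put $\mathcal D=(F+\hat{\mathbf x})\cap\mathcal B^n$. Represent each element of $\mathcal D$ by a set of pairs (position, nonzero $a$), with at most $K$ pairs per position. By linear independence, four elements sum to zero only if their sets have empty symmetric difference.

Bonami's lemma [15, Ch. 9] states that $\mathbb E\,\pi^4\le9^\ell(\mathbb E\,\pi^2)^2$ for every multilinear polynomial $\pi$ of degree at most $\ell$ in independent uniform signs. Applied to the sum of the monomials indexed by our sets, it bounds the number of zero-sum quadruples in $\mathcal D$ by $9^{Kn}|\mathcal D|^2$. By Cauchy–Schwarz, this number is at least $|\mathcal D|^4/|F|$. The success probability given the cell is therefore
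$$|\mathcal D|/|F|\le3^{Kn}2^{-nj/2}.$$
Hence $E_{\rm lin}(R,0)\ge j/2-K\log3\ge j/2-7K/4=R/(4K)$. ∎

*Proof of Proposition 2.* Monotonicity is clear. The receiver can guess missing message bits, losing a factor of 2 for each, which gives the Lipschitz property. Convexity follows by concatenation. Concatenation also shows that the nonincreasing function $D_{\rm lin}$ is convex, and hence continuous for $R>0$. If $\Delta>D_{\rm lin}(R)$, repeating a fixed good code and applying the law of large numbers gives $E_{\rm lin}(R,\Delta)=0$.

Conversely, suppose that codes $(f,g)$ with $f$ linear succeed with probability $2^{-o(n)}$. By the blowing-up lemma [11, Lemma 5.4], there is an $\ell_n=o(n)$ such that, with probability tending to one, $(X^n,Y^n)$ is within Hamming distance $\ell_n$ of a successful pair. By linearity, the receiver can compute the list
$$\{g(f(Y^n+\mathbf e)):\mathbf e\text{ has at most }\ell_n\text{ nonzero letters}\}.$$
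It has $2^{o(n)}$ entries. With probability tending to one, some entry has distortion at most $\Delta+o(1)$.

Fix $\zeta>0$ and put $\tilde d(y,\hat x)=\mathbb E[d(X,\hat x)|Y=y]$. Let the helper also send $Y_i$ at $\lfloor\zeta n\rfloor$ independent uniform positions known to the receiver. The receiver picks the entry with the least sample average of $\tilde d$.

Given $Y^n$, the list is fixed. By Hoeffding's inequality and a union bound, with probability tending to one, the distortion and the sample average of every entry are both within $\zeta$ of $\frac1n\sum_i\tilde d(Y_i,\hat x_i)$. The chosen entry thus has expected distortion at most $\Delta+4\zeta+o(1)$. Fixing the positions gives a linear code, so $D_{\rm lin}(R+b\zeta)\le\Delta+4\zeta$. Letting $\zeta\to0$ yields $D_{\rm lin}(R)\le\Delta$. ∎

## VI. Concluding Remarks

We determined the strong converse exponent under XOR sharing for additive problems with any number of helpers. For general memoryless sources, we showed that as the number of shares grows, arbitrary leakage from every server becomes no more useful in the exponent than one linear description at the same rate. We evaluated this limit for noisy binary sources.

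We do not have a single-letter expression for $E_{\rm lin}$ in general, or for $E_K$ with a biased source and finite $K\ge2$. The worst-case value of $(E_{\rm lin}-E_K)/R$ lies between $1/(4K)$ and $3K^{-1/100}$, and its true order remains open.
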